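# An energy–entropy threshold for missing data matrices with data-dependent masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_n$ be an iid matrix with complex entries of mean zero and variance one. We study the eigenvalues of $D_n\odot X_n$ when the $0/1$ mask $D_n$ may be chosen after seeing $X_n$. If the entries have a planar density, then almost surely the circular law holds simultaneously for all masks with $o(n^2)$ zeros. Suppose next that the entries $\xi$ satisfy $\mathrm E\xi^2=0$ and have a positive, suitably regular sub-Gaussian density, and that a fraction $\delta$ of almost every row and column is deleted. Consider the measures whose logarithmic potential lies below that of the circular law, and whose logarithmic energy exceeds that of the circular law by at most the binary entropy of $\delta$. For every $\delta\in(0,1)$, almost surely, each such measure is the limiting spectral distribution for suitable masks, although the rescaled matrices converge in $*$-distribution to a circular variable. For $\delta<10^{-4}$ we prove that, with a circular $*$-limit, no other limiting spectral distribution can occur.

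## 1. Introduction

A normalized iid matrix converges in $*$-distribution to a circular variable. Its empirical spectral distribution (ESD) converges to the Brown measure of that variable, which is the uniform law on the unit disc [6, 21]. The second statement does not follow from the first, because eigenvalues of non-normal matrices are unstable. Śniady [20] showed that a small independent Gaussian perturbation restores the link between the two.

Matrices with a variance profile were studied by Cook, Hachem, Najim and Renfrew [9]. Adhikari and Ahir [1] considered *missing data matrices* $D_n\odot X_n$, where $\odot$ is the entrywise product and $D_n$ is a deterministic $0/1$ matrix. They proved that $n^{-1/2}D_n\odot X_n$ has a circular $*$-limit exactly when the density of ones tends to $1$. They conjectured the same criterion for the circular law, and asked whether the limit of the ESD must be the Brown measure. Recently Han and Song [14] showed that, for general deterministic profiles with vanishing largest variance, the ESD is close to the Brown measure of the corresponding free model. They assume a Dini condition on the entries, which covers bounded densities.

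In these works the missing positions do not depend on the data. Here we allow an arbitrary dependence. For complex entries with a density, we show that no choice of $o(n^2)$ missing entries can destroy the circular law. See Theorem 1.

When a positive fraction $\delta$ of the entries is missing, the Brown measure no longer predicts the eigenvalues. Under a regularity assumption on the density, and for evenly spread masks, we find what replaces it. Every measure whose potential is dominated by that of the circular law can be reached, provided its excess logarithmic energy is at most the entropy of the mask. See Theorem 3. For $\delta<10^{-4}$ nothing else can be reached while the $*$-limit stays circular. See Theorem 2. Within our assumptions, the answer does not depend on the law of the entries.

The closest large deviation results are those for Ginibre matrices [4, 15], which use the explicit eigenvalue density. Our rate is different because the $*$-distribution is held fixed. It has the form found by Zeitouni and Zelditch [23] for zeros of Gaussian polynomials. Our upper bound applies Śniady's regularization idea inside a fixed invariant flag, with the help of operator scaling [11]. Our construction combines pole placement [22] with random subset sums [16], which were used for pruning neural networks in [18].

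Section 2 fixes the notation and Section 3 contains the statements. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5.

## 2. Preliminaries

For $Y\in M_n=M_n(\mathbb C)$, let $\mu_Y$ be the ESD and $s_1(Y)\ge\dots\ge s_n(Y)$ the singular values. We write $\|Y\|$ for the operator norm, $\|Y\|_F$ for the Frobenius norm, $\|Y\|_2=n^{-1/2}\|Y\|_F$ and $\operatorname{tr}=n^{-1}\operatorname{Tr}$. Put
$$\Delta_\eta(Y)=\prod_i(s_i(Y)+\eta)=\max_{\|E\|\le\eta}|\det(Y+E)|.$$

For measures on $\mathbb C$ define
$$U_\mu(z)=\int\log|z-w|\,d\mu(w),\qquad \Sigma(\mu,\mu')=\int U_\mu\,d\mu',\qquad \Sigma(\mu)=\Sigma(\mu,\mu).$$
Let $\nu$ be the uniform law on the unit disc and $U=U_\nu$. Thus $U(z)=(|z|^2-1)/2$ in the disc, $U(z)=\log|z|$ outside it, and $\Sigma(\nu)=-1/4$.

Let $\mathcal K$ be the set of probability measures with $U_\mu\le U$ everywhere. Averaging over the unit circle shows that they are supported in the closed unit disc. The *excess energy* of $\mu\in\mathcal K$ is
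$$\mathcal E(\mu)=\Sigma(\nu)-\Sigma(\mu)=\int(U-U_\mu)\,d(\mu+\nu)\in[0,\infty].$$
It is convex and vanishes only at $\nu$. The binary entropy is $H(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$.

Let $\mathbf c$ be a circular variable. We write $Y_n\xrightarrow{*}\mathbf c$ if the normalized trace of each word in $Y_n,Y_n^*$ converges to the corresponding moment of $\mathbf c$. No expectation is taken. We write $Y_n\rightsquigarrow\mathbf c$ for the weaker property that $\|Y_n-\tilde Y_n\|_2\to0$ for some $\tilde Y_n\xrightarrow{*}\mathbf c$. By truncating singular values, one may take $\|\tilde Y_n\|\le3$.

Fix a metric for weak convergence. Let $\mathcal N_n(\mu,\varepsilon)$ be the open set of $Y\in M_n$ such that $\operatorname{dist}(\mu_Y,\mu)<\varepsilon$ and $\|Y-\tilde Y\|_2<\varepsilon$ for some $\tilde Y$ whose $*$-moments of order at most $1/\varepsilon$ are within $\varepsilon$ of those of $\mathbf c$.

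A *mask* is a $0/1$ matrix. A sequence of $n\times n$ masks is *$\delta$-regular* if all but $o(n)$ rows and columns contain $(\delta+o(1))n$ zeros.

The orthogonal projection onto $V$ is $P_V$. For a set $F$ of positions, $\mathbb C^F$ is the space of arrays supported on $F$, and $P_F$ is the projection onto it. All Gaussian vectors are circularly symmetric about their mean. For a subspace $\mathcal V\subset M_m$, $G_{\mathcal V}$ denotes the projection onto $\mathcal V$ of a matrix with iid centered Gaussian entries of variance $1/m$. Constants $c,C>0$ may change from line to line, and dimensions are assumed large.

## 3. Main results

Let $X_n=(\xi_{ij})_{i,j\le n}$, where $(\xi_{ij})_{i,j\ge1}$ are iid copies of $\xi$. We use two assumptions.

**Assumption 1.** The variable $\xi$ has a density $f$ on $\mathbb C$, with $\mathrm E\xi=0$ and $\mathrm E|\xi|^2=1$.

**Assumption 2.** In addition, $\mathrm E\xi^2=0$, $f$ is positive and $C^1$, and
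$$f(x)\le Ce^{-c|x|^2},\qquad |\nabla\log f(x)|\le C(1+|x|).$$

Assumption 2 holds for complex Gaussian entries, and it implies $f(x)\ge ce^{-C|x|^2}$.

**Theorem 1.** *Under Assumption 1, the following holds almost surely. For every sequence of masks $D_n=(d_{ij})$ with $n^{-2}\sum_{i,j}d_{ij}\to1$, the ESD of $n^{-1/2}D_n\odot X_n$ converges to $\nu$.*

**Remark.** The null set does not depend on the masks. Theorem 1 therefore gives a uniform version of the sufficiency half of the conjecture in [1], for entries with a planar density. We do not treat real or atomic entries.

For the next two results, put
$$Y_n=\frac{D_n\odot X_n}{\sqrt{(1-\delta)n}},\qquad \mathcal K_\delta=\{\mu\in\mathcal K:\ \mathcal E(\mu)\le H(\delta)\}.$$

**Theorem 2.** *Let Assumption 2 hold and $0<\delta<10^{-4}$. Almost surely, for every $\delta$-regular sequence of masks with $Y_n\rightsquigarrow\mathbf c$, all limit points of $\mu_{Y_n}$ belong to $\mathcal K_\delta$.*

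**Theorem 3.** *Let Assumption 2 hold and $0<\delta<1$. Almost surely, for every $\mu\in\mathcal K_\delta$ there is a $\delta$-regular sequence of masks such that $Y_n\xrightarrow{*}\mathbf c$ and $\mu_{Y_n}\to\mu$.*

**Remark.** For $\delta<10^{-4}$, the set of attainable limits is thus exactly $\mathcal K_\delta$. Here are two examples.

- The uniform law on the disc of radius $r\le1$ has excess energy $\log(1/r)$. It lies in $\mathcal K_\delta$ exactly when $r\ge\delta^\delta(1-\delta)^{1-\delta}$.
- The uniform law on the circle of radius $e^{-1/2}$ lies in $\mathcal K$ and has excess energy $1/4<H(0.07)$. So deleting $7\%$ of the entries can move almost all eigenvalues to a circle, while the rescaled matrix still has a circular $*$-limit.

The constant $10^{-4}$ is not optimized, but Theorem 2 needs some restriction on $\delta$. Applying the construction of Theorem 3 with $\delta=1/2$ to two diagonal blocks gives $3/4$-regular masks that reach excess energy $\log2>H(3/4)$. We do not know whether Theorem 2 holds for all $\delta<1/2$.

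## 4. Proofs of Theorems 1 and 2

We first state four lemmas and some known facts. The lemmas are proved at the end of the section.

Let $F\subset[n]^2$. For a subspace $V\subset\mathbb C^n$ of dimension $\lfloor n/2\rfloor$, define
$$\Theta_V:\mathbb C^F\to M_n,\qquad \Theta_VZ=P_VZP_{V^\perp}.$$
Call $Y$ *$(F,\theta,t)$-transversal* if, for every $Y$-invariant $V$ of this dimension, at most $\theta n^2$ of the $|F|$ singular values of $\Theta_V$ lie in $[0,t]$. This is an open condition on $Y$. It is automatic when $|F|\le\theta n^2$.

**Lemma 1.** *Let $\mu\in\mathcal K$ and $\mathcal E_0<\mathcal E(\mu)$. There is $\theta>0$ with the following property. Let $t>0$, and let $\varphi$ be a positive $C^1$ density with $|\nabla\log\varphi(x)|\le C(1+|x|)$. Then there is $\varepsilon>0$ such that, for large $n$,*
$$\mathrm P\big(Y\in\mathcal N_n(\mu,\varepsilon),\ Y\text{ is }(F,\theta,t)\text{-transversal}\big)\le e^{-\mathcal E_0n^2}.$$
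*Here $F$ is arbitrary, $Y$ has arbitrary fixed entries on $F$, and the other entries of $\sqrt nY$ are iid with density $\varphi$.*

**Lemma 2.** *Let Assumption 2 hold, and let $\theta,t\in(0,1)$. Suppose that the zero set $F$ of $D_n$ is a disjoint union $F_0\cup F_1$, where $|F_1|\le\theta n^2/4$, and $F_0$ avoids the diagonal and has at most $10^{-4}n$ positions in each row and column. Then*
$$\mathrm P\big(\|Y_n\|_2\le2,\ Y_n\text{ is not }(F,\theta,t)\text{-transversal}\big)\le(Ct^\theta)^{n^2},$$
*where $C$ depends only on $f$ and $\delta$.*

The next two lemmas are used to prove Lemma 1. Put $\gamma=2^{-15}$.

**Lemma 3.** *Given $\sigma,K,\varepsilon>0$, there is $\eta\in(0,1)$ such that the following holds for large $m$. Let $M\in M_m$ satisfy $\|M\|_2\le K$, and let $\mathcal V\subset M_m$ have codimension at most $\theta m^2$, where $\theta\le\gamma^2/8$. Then there is a monic polynomial $q$ of degree $k\le4\theta m/\gamma$ such that, for all $|z|\le2$,*
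$$\mathrm E\log|\det(M-z+\sigma G_{\mathcal V})|\ge\log|q(z)|+\sum_{i>k}\log(s_i(M-z)+\eta)-\varepsilon m.$$

A positive operator $\sum_j\kappa_j\langle\cdot,W_j\rangle W_j$ on $M_m$ has *partial traces* $\sum\kappa_jW_jW_j^*$ and $\sum\kappa_jW_j^*W_j$. Call $\mathcal V$ *spread* if both partial traces of $P_{\mathcal V^\perp}$ have norm at most $\gamma m$.

**Lemma 4.** *Given $K,\varepsilon>0$, there is $\eta>0$ such that the following holds for large $m$. If $\mathcal V\subset M_m$ is spread and at most $\gamma m$ singular values of $B$ exceed $K$, then*
$$\mathrm E\log|\det(B+G_{\mathcal V})|\ge\log\Delta_\eta(B)-\varepsilon m.$$

**Fact 1** (moment method). For a normalized iid matrix with centered entries having all moments, each $*$-moment has variance $O(n^{-2})$, and its mean converges to the moment of $\mathbf c$. By truncation, Assumption 1 gives $n^{-1/2}X_n\rightsquigarrow\mathbf c$ almost surely.

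**Fact 2** (Brown measure; [7], [12, Proposition 2.24]). Let $Y_n\rightsquigarrow\mathbf c$.

(i) We have $\lim_{\eta\to0}\lim_nn^{-1}\log\Delta_\eta(Y_n-z)=U(z)$. The ESDs have bounded second moments by Weyl's inequality, so they are tight and their limit points lie in $\mathcal K$.

(ii) Suppose $Y_n$ is block upper triangular in some orthonormal basis, with $L$ diagonal blocks $M_a$ of sizes $m_a\sim n/L$. Along a subsequence, there are probability measures $\nu_1,\dots,\nu_L$ with average $\nu$ such that, for each $\eta>0$ and locally uniformly in $z$,
$$m_a^{-1}\log\Delta_\eta(M_a-z)\ge U_{\nu_a}(z)-o(1).$$

To obtain (ii), take a joint $*$-limit of $\tilde Y_n$ and the block projections. The $\nu_a$ are the Brown measures of the diagonal corners of $\mathbf c$. The Brown measure of a triangular operator is the weighted average of those of its corners.

**Fact 3** (Jacobian of the block Schur decomposition). Consider flags $\mathcal F=(V_1\subset\dots\subset V_L=\mathbb C^n)$ of fixed dimensions, and let $\mathfrak p(\mathcal F)$ be the space of matrices preserving $\mathcal F$. For $Y\in\mathfrak p(\mathcal F)$, let $R(Y)=\prod|\lambda-\lambda'|$, taken over ordered pairs of eigenvalues from different diagonal blocks. For a suitably normalized invariant measure $d\mathcal F$ and all measurable $\Psi\ge0$,
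$$\int\sum_{\mathcal F:\,Y\in\mathfrak p(\mathcal F)}\Psi(Y,\mathcal F)\,dY=\int\!\!\int_{\mathfrak p(\mathcal F)}\Psi(Y,\mathcal F)R(Y)\,dY\,d\mathcal F.$$
For almost every $Y$ the sum has at most $L^n$ terms.

**Fact 4** ([3, Theorem 2.8], with the Dyson equation of [13]). Let $B\in M_m$, $G=G_{\mathcal V}$ and $s>0$. There are positive definite $V_1,V_2$ with $\operatorname{tr}V_1=\operatorname{tr}V_2=:v$ such that
$$V_1=(T_1+BT_2^{-1}B^*)^{-1},\qquad V_2=(T_2+B^*T_1^{-1}B)^{-1},$$
where $T_1=s+\mathrm EGV_2G^*$ and $T_2=s+\mathrm EG^*V_1G$. Moreover,
$$\big|\mathrm E\operatorname{tr}s(|B+G|^2+s^2)^{-1}-v\big|\le C/(ms^5).$$

**Fact 5.** (i) The functions $\log|\det|$ and $\log\Delta_\eta$ are plurisubharmonic. Hence their expectations at $B+G$, for centered Gaussian $G$, increase with the covariance of $G$.

(ii) (Finner [10].) If $h_\alpha\ge0$ depends on a set $S_\alpha$ of coordinates, and weights $w_\alpha\ge0$ satisfy $\sum_{\alpha:\,i\in S_\alpha}w_\alpha=1$ for every $i$, then $\int\prod h_\alpha^{w_\alpha}\le\prod(\int h_\alpha)^{w_\alpha}$.

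(iii) (Shearer's inequality for determinants [17].) If $0<Q\le1$ and each index lies in at most $k$ of the sets $S_j$, then $\prod_j\det Q_{S_jS_j}\ge(\det Q)^k$.

**Proof of Theorem 1.** By the strong law, almost surely the empirical laws of $|\xi_{ij}|^2$ are uniformly integrable. With Fact 1, this shows that every masked sequence in the theorem satisfies $n^{-1/2}D_n\odot X_n\rightsquigarrow\mathbf c$. By Fact 2, it remains to exclude limit points in $\mathcal K\setminus\{\nu\}$.

Fix such a $\mu$ and $0<\mathcal E_0<\mathcal E(\mu)$. Take $\theta<1/2$ as in Lemma 1, and decrease it so that $H(\theta)-\log(1-\theta)<\mathcal E_0$. Choose a finite Gaussian mixture $\varphi$ with $\int\min(f,\varphi)\ge1-\theta/4$.

Mark each entry independently, with probability $1-\min(1,\varphi/f)(\xi_{ij})$. Almost surely, at most $\theta n^2/2$ entries of $X_n$ are marked for large $n$. Given the marks and the marked values, the other entries are independent with density at most $\varphi/(1-\theta)$.

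For a mask with at most $\theta n^2/2$ zeros, let $F$ consist of its zeros and the marked positions. Then $|F|\le\theta n^2$, so transversality is automatic. By Lemma 1, the masked matrix lies in $\mathcal N_n(\mu,\varepsilon_\mu)$ with conditional probability at most $(1-\theta)^{-n^2}e^{-\mathcal E_0n^2}$, for some $\varepsilon_\mu>0$.

There are at most $e^{H(\theta)n^2}$ such masks. By Borel–Cantelli, almost surely none of them gives a matrix in $\mathcal N_n(\mu,\varepsilon_\mu)$ for large $n$. Countably many of the balls with center $\mu$ and radius $\varepsilon_\mu$ cover $\mathcal K\setminus\{\nu\}$, and the theorem follows. ∎

**Proof of Theorem 2.** Fix $\mu\in\mathcal K\setminus\mathcal K_\delta$ and $H(\delta)<\mathcal E_0<\mathcal E(\mu)$. Take $\theta$ from Lemma 1, then $t$ with $Ct^\theta\le e^{-\mathcal E_0}$ in Lemma 2, and then a small $\varepsilon_\mu$ from Lemma 1.

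Consider the masks in which all but $\varepsilon'n$ rows and columns have between $(\delta-\varepsilon')n$ and $(\delta+\varepsilon')n$ zeros. For small $\varepsilon'$ they satisfy the hypothesis of Lemma 2, and there are at most $e^{hn^2}$ of them for some $h<\mathcal E_0$. Each gives $Y_n\in\mathcal N_n(\mu,\varepsilon_\mu)$ with probability at most $2e^{-\mathcal E_0n^2}$. We conclude by Borel–Cantelli, a countable cover and Fact 2(i), as before. ∎

**Proof of Lemma 1.** Fix $\mathcal E_0<\mathcal E_1<\mathcal E_2<\mathcal E(\mu)$, and an even $L$ with
$$(1-1/L)\mathcal E(\mu)-1/L>\mathcal E_2.$$
We use flags with $\dim V_a=\lfloor an/L\rfloor$. Put $W_a=V_a\ominus V_{a-1}$ and $m_a=\dim W_a$.

*Step 1: choice of a flag.* Let $Y$ have simple spectrum. Its invariant flags correspond to partitions of the spectrum into groups of sizes $m_1,\dots,m_L$. Let $\mu_a$ be the empirical law of group $a$.

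Call a closed disc *unbalanced* if some group supplies less than a fraction $1/(2L)$ of the eigenvalues in it. For an eigenvalue $\lambda$, let $K(\lambda)$ be the largest number of eigenvalues in an unbalanced disc centered at $\lambda$. For a uniformly random partition, Hoeffding's inequality gives $\mathrm EK(\lambda)\le\sum_jjLe^{-cj}\le C$. It also shows that, with probability tending to one, each $\mu_a$ is within $n^{-1/3}$ of $\mu_Y$ on all quadrants. Fix a partition with this last property and with $\sum_\lambda K(\lambda)\le Cn$. Let $M_a$ be the diagonal blocks for the resulting flag.

*Step 2: noise in the diagonal blocks increases $R$.* We claim that there are $\theta,\sigma_0>0$ such that, for each $\sigma\in(0,\sigma_0]$, some $\varepsilon>0$ has the following property. For large $n$, every $Y\in\mathcal N_n(\mu,\varepsilon)$ with simple spectrum, and all subspaces $\mathcal V_a\subset\operatorname{End}(W_a)$ of codimension at most $\theta n^2$,
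$$\mathrm E\log R\Big(Y+\sigma\sum_aG_{\mathcal V_a}\Big)-\log R(Y)\ge\mathcal E_2n^2.\tag{1}$$
Here the $G_{\mathcal V_a}$ are independent.

Suppose not. For $\theta=1/j$ and some $\sigma\le1/j$, there is a sequence of counterexamples with $Y\rightsquigarrow\mathbf c$ and $\mu_Y\to\mu$. Apply Fact 2(ii) and Lemma 3 to this sequence, and choose one sufficiently late term for each $j$. The measures from Fact 2(ii) are bounded by $L\nu$. So along a subsequence of $j$ they converge, with locally uniform convergence of potentials, to measures $\nu_a$ with average $\nu$. The $k$ terms omitted in Lemma 3 contribute at most $\sqrt{km_a}\,\|M_a-z\|_2=o(n)$.

Let $\bar\nu_a$ be the mean ESD of $M_a+\sigma G_{\mathcal V_a}$. We have obtained a single sequence of counterexamples with $\sigma\to0$, $Y\rightsquigarrow\mathbf c$, $\mu_a\to\mu$ and
$$U_{\bar\nu_a}(z)\ge U_{\nu_a}(z)+\frac{2L}n\log|q(z)|-o(1)\qquad\text{uniformly for }|z|\le2.\tag{2}$$
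Here $q$ is monic of degree $1\le k=o(n)$, with roots in $|z|\le3$. To get this form, discard the larger roots of the polynomials from Lemma 3, multiply them together, and use $\log|q|\le k\log5$ on $|z|\le2$.

By (2), any limit of $\bar\nu_a$ has potential at least $U_{\nu_a}$ almost everywhere in $|z|<2$. By Fact 2(i) and $\sigma\to0$, the average of these potentials is at most $U$. Hence $\bar\nu_a\to\nu_a$.

Put $h_a=U_{\bar\nu_a}-U_{\mu_a}$, which is nonnegative by Fact 5(i). By independence, the left side of (1) equals
$$\sum_{a\ne b}m_am_b\big(\Sigma(\bar\nu_a,\bar\nu_b)-\Sigma(\mu_a,\mu_b)\big)=\sum_{a\ne b}m_am_b\Big(\int h_a\,d\bar\nu_b+\int h_b\,d\mu_a\Big).\tag{3}$$
We show that the term $\log|q|$ in (2) affects neither integral. For $0<r<1$, let $U^r_\mu$ be the potential with kernel $\log\max(|z-w|,r)$. Then $U^r_{\mu_a}\to U^r_\mu$ locally uniformly.

For the first integral, let $\nu'$ be the restriction of $\bar\nu_b$ to $|z|\le3/2$. By (2) and the second moment bound,
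$$U_{\nu'}\ge-C+\tfrac{2L}n\min(\log|q|,0)\quad\text{on }\mathbb C.$$
Fix $\beta>0$. The function $k^{-1}\log\max(|q|,e^{-\beta n})$ is the potential of a probability measure $\omega$ on $\{|q|=e^{-\beta n}\}$. Evaluating $\Sigma(\omega,\nu')$ in both orders gives
$$-C-2L\beta\le C-\frac{\beta n}k\,\nu'\{|q|\le e^{-\beta n}\}.$$
So the mass on the right tends to zero. Using $h_a\ge0$ on the discarded sets and (2) elsewhere, and letting $\beta\to0$, we get
$$\liminf\int h_a\,d\bar\nu_b\ge\int(U_{\nu_a}-U^r_\mu)\,d\nu_b.\tag{4}$$

For the second integral, discard an eigenvalue $\lambda$ if $K(\lambda)\ge\sqrt{n/k}$. Discard it also if some disc centered at $\lambda$ contains $i\ge1$ roots of $q$ and fewer than $i\sqrt{n/k}$ eigenvalues. By Step 1 and the Besicovitch covering lemma, only $O(\sqrt{nk})=o(n)$ eigenvalues are discarded.

A disc centered at a remaining $\lambda$ contains at least three times as many points of group $b$ as roots of $q$. Integrating this over radii $s<r$ against $ds/s$ gives
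$$\frac{2L}n\log|q(\lambda)|-U_{\mu_b}(\lambda)\ge\frac{2Lk}n\log r-U^r_{\mu_b}(\lambda).$$
Therefore
$$\liminf\int h_b\,d\mu_a\ge\int(U_{\nu_b}-U^r_\mu)\,d\mu.\tag{5}$$

Insert (4) and (5) in (3), divide by $n^2$, and let $r\to0$. Since $\Sigma(\nu_a)\le\log2$, the lower limit is at least
$$L^{-2}\sum_{a\ne b}\big(\Sigma(\nu_a,\nu_b)-\Sigma(\mu)\big)\ge(1-1/L)\mathcal E(\mu)-1/L>\mathcal E_2.$$
This contradiction proves (1).

*Step 3: translation within a flag.* The event in the lemma is open. We may therefore add arbitrarily small independent continuous noise on $F$, provided our bound does not depend on it. Then $Y$ has a density $\rho$ on $M_n$.

Given a flag $\mathcal F$, put $V=V_{L/2}$. Let $\mathcal Z\subset\mathbb C^F$ be spanned by the singular vectors of $\Theta_V$ with singular value at most $t$. Set
$$\mathcal V_a=\{E\in\operatorname{End}(W_a):P_FE\perp\mathcal Z\},\qquad E_0=\sigma\sum_aG_{\mathcal V_a}.$$
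The map $P_F:\operatorname{Hom}(V^\perp,V)\to\mathbb C^F$ is $\Theta_V^*$. So the least-norm solution $E_1\in\operatorname{Hom}(V^\perp,V)$ of $P_FE_1=-P_FE_0$ exists and satisfies $\|E_1\|_2\le\|E_0\|_2/t$.

The matrix $E=E_0+E_1$ lies in $\mathfrak p(\mathcal F)$, vanishes on $F$, and has the same diagonal blocks as $E_0$. Its law depends on $\mathcal F$ but not on $Y$. For $\|Y\|_2\le2$ and $\rho(Y)>0$, the assumption on $\varphi$ gives
$$\mathrm E\log\frac{\rho(Y+E)}{\rho(Y)}\ge-Cn^2\,\mathrm E(\|E\|_2+\|E\|_2^2)\ge-(\mathcal E_2-\mathcal E_1)n^2,$$
once $\sigma$ is small in terms of $t$ and $\varphi$. Fix such a $\sigma$, and take a small $\varepsilon$ from Step 2.

By (1) and Jensen's inequality, almost every $Y$ in our event has an invariant flag for which
$$\rho(Y)R(Y)\le e^{-\mathcal E_1n^2}\,\mathrm E\big[\rho(Y+E)R(Y+E)\big].$$
Use Fact 3, then translation invariance of Lebesgue measure on $\mathfrak p(\mathcal F)$, and then Fact 3 again. The probability of the event is at most
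$$e^{-\mathcal E_1n^2}\int\!\!\int_{\mathfrak p(\mathcal F)}\rho(Y)R(Y)\,dY\,d\mathcal F\le L^ne^{-\mathcal E_1n^2}\le e^{-\mathcal E_0n^2}.\qquad∎$$

**Proof of Lemma 2.** In this proof $\Theta_V$ is restricted to $\mathbb C^{F_0}$, and $\mathrm E_V$ is the average over uniformly distributed $V$. Put $d_t(V)=\det(t^2+\Theta_V^*\Theta_V)$. The first two steps show that
$$\mathrm E_Vd_t(V)^{-2}\le C^{n^2}\quad\text{uniformly in }t.\tag{6}$$

*Step 1: a fixed matrix.* Let $\phi(Z)=\mathrm E_Ve^{-2n\|\Theta_VZ\|_F^2}$. Let $I,J\subset[n]$ be disjoint sets of size $l=\lfloor n/10\rfloor$. We claim that
$$\phi(Z)\le C^{n^2}\det(1+Z_{IJ}^*Z_{IJ})^{-l}.\tag{7}$$
Given $V$, choose $A=AP_V$ with $4l$ orthonormal rows and zero columns on $J$. Choose $B=P_{V^\perp}B$ with $4l$ orthonormal columns and zero rows on $I$. Let $N$ and $N'$ have iid centered Gaussian entries of variance $c/n$, supported on the columns $I$ and on the rows $J$ respectively. For small $c$, both norms are at most $1/2$ with probability at least $1/2$.

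On that event put $g=(1+N')(1+N)^{-1}$ and $V'=(gV^\perp)^\perp$. Since $NB$, $AN'$ and $NN'$ vanish, we have $Ag^{-1}=A(1+N)$ and $gB=(1+N')B$. Hence
$$\|A(1+N)Z(1+N')B\|_F\le C\|\Theta_{V'}Z\|_F.$$
The map $V\mapsto V'$ is uniformly bi-Lipschitz, so it distorts the uniform measure by at most $C^{n^2}$. It follows that
$$\phi(Z)\le C^{n^2}\,\mathrm E\exp\big(-cn\|A(1+N)Z(1+N')B\|_F^2\big).$$

Let $G_1$ and $G_2$ be the nonzero blocks of $AN$ and $N'B$. They are independent Gaussian matrices of sizes $4l\times l$ and $l\times4l$. The matrix in the exponent is $(G_1Z_{IJ}+C_1)G_2+C_2$, where $C_1$ is fixed and $C_2$ does not involve $G_2$. By Anderson's inequality, removing first $C_2$ and then $C_1$ can only increase the expectation.

Integrating over $G_2$ leaves at most $\mathrm E\det(1+Z_{IJ}^*WZ_{IJ})^{-l}$, where $W=cG_1^*G_1$. We have
$$\det(1+Z_{IJ}^*WZ_{IJ})\ge\det(1+Z_{IJ}^*Z_{IJ})/\det(1+W^{-1}).$$
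The Wishart moment formulas bound both $\mathrm E\det W^{-2l}$ and $\mathrm E\det(1+W)^{2l}$ by $C^{n^2}$. Cauchy–Schwarz now gives (7).

*Step 2: integration over sparse matrices.* Let $k=\lfloor10^{-4}n\rfloor$ and $F'\subset F_0$. Write $z_j\in\mathbb C^{S_j}$ for the columns of $Z\in\mathbb C^{F'}$. Put
$$Q_j=\Big(1+\sum_{i<j}z_iz_i^*\Big)^{-1}\ge Q=(1+ZZ^*)^{-1}.$$
Since $|S_j|\le k$, polar coordinates give
$$(k/\pi)^{|S_j|}\det(Q_j)_{S_jS_j}\int(1+z_j^*Q_jz_j)^{-2k}\,dz_j\le1.$$
Also $\prod_j(1+z_j^*Q_jz_j)=\det Q^{-1}$, and $\prod_j\det(Q_j)_{S_jS_j}\ge(\det Q)^k$ by Fact 5(iii). Integrating the columns in reverse order, we obtain
$$(k/\pi)^{|F'|}\int_{\mathbb C^{F'}}\det(1+Z^*Z)^{-3k}\,dZ\le1.\tag{8}$$

The Gaussian integral formula for a determinant and Minkowski's inequality give
$$(\mathrm E_Vd_t^{-2})^{1/2}\le(n/\pi)^{|F_0|}\int_{\mathbb C^{F_0}}\phi(Z)^{1/2}\,dZ.$$
Take the geometric mean of (7) over all pairs $(I,J)$. Each off-diagonal position belongs to a fraction $p_0=l^2/(n(n-1))$ of the rectangles $I\times J$, and $lp_0/2\ge3k$. Fact 5(ii) and (8) therefore prove (6).

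*Step 3: invariant subspaces.* Write $\Pi_VY=P_{V^\perp}YP_V$. This is a projection of rank $n_0=\lfloor n/2\rfloor\lceil n/2\rceil$. Suppose that $\|Y_n\|_2\le2$ and that an invariant subspace $V_0$ violates transversality. The set of $V$ with $\|P_V-P_{V_0}\|\le t$ has measure at least $(ct)^{2n_0}$. On this set,
$$\|\Pi_VY_n\|_F\le4t\sqrt n,\qquad d_t(V)\le C^{n^2}t^{3\theta n^2/2}.$$
So the probability in the lemma is at most
$$C^{n^2}t^{3\theta n^2/2}\,\mathrm E_V\Big[d_t(V)^{-1}\,t^{-2n_0}\,\mathrm Ee^{-n\|\Pi_VY_n\|_F^2/t^2}\Big].\tag{9}$$
Bounding $f$ by a multiple of a Gaussian density, we get
$$t^{-2n_0}\,\mathrm Ee^{-n\|\Pi_VY_n\|_F^2/t^2}\le C^{n^2}\det(1+t^2-\Pi_VP_F\Pi_V)^{-1}\le C^{n^2}t^{-2|F_1|}d_t(V)^{-1}.$$
For the last inequality, first replace $F$ by $F_0$ using interlacing. Then exchange the two projections, and use $P_{F_0}(1-\Pi_V)P_{F_0}\ge\Theta_V^*\Theta_V$. The lemma follows from (6) and (9). ∎

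**Proof of Lemma 3.** Fix $\tau>0$. For Hermitian $0<g,h\le1$, define $\Gamma:\mathcal V^\perp\to M_m$ by $\Gamma W=\tau^{-1}gWh$. Choose $g,h$ to minimize
$$\log\det(1+\Gamma^*\Gamma)-\gamma m\log\det(gh).$$
A minimizer exists, because this function tends to infinity when $g$ or $h$ becomes singular.

Put $\mathcal Q=\Gamma(1+\Gamma^*\Gamma)^{-1}\Gamma^*$, and let $\mathcal Q_1$ be its first partial trace. Under the variation $g^2\mapsto g(1+sS)g$, the derivative at $s=0$ is $\operatorname{Tr}S(\mathcal Q_1-\gamma m/2)$. Every $S\le0$ is admissible, so $\mathcal Q_1\le\gamma m/2$. Both signs of the projection onto the range of $1-g$ are admissible, so
$$\operatorname{rank}(1-g)\le2\operatorname{Tr}\mathcal Q/(\gamma m)\le2\theta m/\gamma.$$
The same holds for $h$ and the other partial trace.

Let $\mathcal V'$ be the spectral subspace $\{\mathcal Q<1/2\}$. It is spread, since $P_{\mathcal V'^\perp}\le2\mathcal Q$. Also $P_{\mathcal V'}\le2(1+\Gamma\Gamma^*)^{-1}$. Writing $\mathcal SW=gWh$, we find
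$$\mathcal SP_{\mathcal V'}\mathcal S\le2(\mathcal S^{-2}+\tau^{-2}P_{\mathcal V^\perp})^{-1}\le2(P_{\mathcal V}+\tau^2P_{\mathcal V^\perp}).$$
Thus the covariance of $\frac12gG_{\mathcal V'}h$ is at most that of $G_{\mathcal V}+\tau G_{\mathcal V^\perp}$.

The matrix $B=g^{-1}(M-z)h^{-1}$ differs from $M-z$ by a matrix of rank at most $\gamma m/2$. So at most $\gamma m$ of its singular values exceed $(K+2)\sqrt{2/\gamma}$. Fact 5(i) and Lemma 4, after rescaling, give
$$\mathrm E\log|\det(M-z+\sigma G_{\mathcal V}+\sigma\tau G_{\mathcal V^\perp})|\ge\log\max_{\|E\|\le\eta}|\det(M-z+gEh)|-\varepsilon m.$$

Let $N$ be the sum of the ranges of $1-g$ and $1-h$, and $k=\dim N$. Let $q$ be the characteristic polynomial of the compression of $M$ to $N$. Restricting to $E\in\operatorname{End}(N^\perp)$, the maximum is at least $|q(z)|\Delta_\eta(S_z)$, where $S_z$ is the Schur complement of $M-z$ on $N^\perp$. Since $S_z^{-1}$ is a compression of $(M-z)^{-1}$,
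$$\Delta_\eta(S_z)\ge\prod_{i>k}(s_i(M-z)+\eta).$$
The resulting bound on the maximum extends by continuity to the finitely many exceptional $z$. Finally, let $\tau\to0$ along a sequence on which $N$ converges, and apply the reverse Fatou lemma. ∎

**Proof of Lemma 4.** Write $G=G_{\mathcal V}$. By upper semicontinuity we may assume that $B$ is invertible. By Fact 5(i), it suffices to show that
$$\mathrm E\sum_i\log\big(1+\eta/s_i(B+G)\big)\le\varepsilon m.\tag{10}$$

*Step 1: counting small singular values.* Use Fact 4 with $s\le1$, and suppose that $v\ge\max(K,1)$. For an orthonormal basis $(W_j)$ of $\mathcal V^\perp$ and $V\ge0$,
$$\mathrm EGVG^*=\operatorname{tr}V-m^{-1}\sum_jW_jVW_j^*.$$
The subtracted matrix has norm at most $\gamma\|V\|$ and normalized trace at most $\gamma\operatorname{tr}V$. The same holds for $\mathrm EG^*VG$. Hence $T_i\le2v$, and all but $2\gamma m$ eigenvalues of $T_i$ are at least $v/2$.

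It follows that all but $3\gamma m$ eigenvalues of $V_1^{-1}$ are at most $4v$. So $V_1\ge P/(4v)$ for a projection $P$ with $\operatorname{tr}P\ge1-3\gamma$. Consequently $T_2\ge(1-4\gamma)/(4v)\ge1/(5v)$, and
$$v\le\operatorname{tr}T_2^{-1}\le2/v+10\gamma v.$$
Thus $v\le\max(K,2)$ in all cases, and Fact 4 gives
$$\mathrm E\#\{i:s_i(B+G)\le s\}\le Cms\qquad(m^{-1/5}\le s\le1).\tag{11}$$

*Step 2: the least singular value.* Write $Q=(B+G)^{-1}=\sum_i\rho_ir_il_i^*$, with $\rho_1\ge\rho_2\ge\cdots$ and $\rho_i=0$ for $i>m$. Let $T$ be the maximum of $1$, $1/\rho_{\lceil m/2\rceil}$, and the norm of the bilinear form $\operatorname{Tr}(QEQE')$ on $\mathcal V$.

For a unit $E\in\mathcal V$, we have $\operatorname{Tr}(QE)^2=\sum\zeta^{-2}$, summed over the roots of $\zeta\mapsto\det(B+G+\zeta E)$. Conditioning on the component of $G$ orthogonal to $E$ gives $\mathrm P(\min|\zeta|\le y)\le m^2y^2$. Also $1/\rho_{\lceil m/2\rceil}\le K+2\|G\|_2$. By polarization in a basis of $\mathcal V$,
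$$\mathrm P(T>x)\le m^C/x.\tag{12}$$

We claim that, with $\kappa=2^{10}$,
$$\rho_k\le20T\max(T,\rho_{\kappa k}^2)\qquad(1\le k\le m).\tag{13}$$
Let $\mathcal A=\operatorname{span}\{l_ir_j^*:i\le k,\ j\le\lceil m/2\rceil\}$. Since $\mathcal V$ is spread, $\operatorname{Tr}P_{\mathcal A}P_{\mathcal V^\perp}\le\gamma km$. So there is $\mathcal V_0\subset\mathcal V$, of dimension at least $km/4$, on which $\|P_{\mathcal A}E\|_F\ge\|E\|_F/2$.

Let $\mathcal B=\operatorname{span}\{l_jr_i^*:\min(i,j)\le\kappa k\}$. For a unit $E\in\mathcal V_0$, the matrix $Z=(QEQ)^*$ satisfies
$$\|Z\|_F\ge\rho_k/(2T),\qquad\|P_{\mathcal V}Z\|_F\le T,\qquad\|P_{\mathcal B^\perp}Z\|_F\le\rho_{\kappa k}^2.$$
If (13) fails, then $\|P_{\mathcal B}P_{\mathcal V^\perp}Z\|_F\ge0.8\|Z\|_F$ on a space of dimension at least $km/4$. This gives $\operatorname{Tr}P_{\mathcal B}P_{\mathcal V^\perp}\ge km/8$. But this trace is at most $2\gamma\kappa km=km/16$, because $\mathcal V$ is spread. So (13) holds.

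Iterating (13) gives $\log\rho_1\le2m^{1/10}\log(20T^2)$. By (11) and (12), the singular values below $m^{-1/5}$ contribute $O(m^{0.95})$ to (10). By (11), the others contribute at most $Cm\eta\log(1/\eta)+o(m)$. This proves (10) for small $\eta$. ∎

## 5. Proof of Theorem 3

We split the matrix into a main block and $o(n)$ further rows and columns. The further rows will be masked so that they act on the main block as an adjustable feedback of rank one.

In this section the full dimension is $N$. Put
$$n=N-\lceil N^{0.99}\rceil,\qquad \ell=\lceil n^{0.35}\rceil,\qquad p=1-\delta.$$
We normalize by $(pn)^{-1/2}$, which does not affect any limit. Fix $\mu\in\mathcal K$ with $\mathcal E(\mu)<H(\delta)$. We state five lemmas and a fact, and prove the lemmas after the theorem.

**Lemma 5.** *There are monic polynomials $q=q_n$ of degree $n$ whose roots $z_1,\dots,z_n$ lie in $|z|\le1+1/n$, are $n^{-3}$-separated, and have empirical law tending to $\mu$, such that*
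$$|q|\le e^{nU+n^{0.34}}\ \text{ on }\mathbb C,\qquad\prod_{a\ne b}|z_a-z_b|\ge e^{n^2\Sigma(\mu)-o(n^2)}.$$

Let $D$ be an $n\times(n+1)$ mask with iid Bernoulli$(p)$ entries, independent of the data. Write
$$[A,b]=(pn)^{-1/2}(d_{ij}\xi_{ij}),\qquad\chi(z)=\det(z-A),\qquad r(z)=\operatorname{adj}(z-A)\,b,$$
where $b$ is the last column.

**Lemma 6.** *For each sufficiently small $\varepsilon>0$ there are $d\in\mathbb N$ and $c,C>0$ such that the following hold with probability $1-O(n^{-3})$.*

*(a) $\|[A,b]\|\le C$. Also $\|y'-Ay-\beta b\|\ge c(\|y\|+\|y'\|)$ for all $\beta\in\mathbb C$ and all $y,y'$ with at most $\varepsilon n$ nonzero coordinates.*

*(b) $\sum_{t<d}\|P_SA^tv\|^2\ge c\|v\|^2$ for all $v$ and all $S\subset[n]$ with $|S|\ge\varepsilon n$.*

*(c) For all $z\in\mathbb C$, we have $s_n([z-A,-b])\ge n^{-6}(1+|z|)$ and*
$$e^{nU(z)-n^{0.1}}\le\|(r(z),\chi(z))\|\le e^{nU(z)+n^{0.1}}.$$
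*The upper bound also holds for the derivative of $(r,\chi)$ in any entry of $A$.*

For a polynomial $P$, put
$$|P|_*=\sup_{|z|\le2}|P(z)|e^{-nU(z)},\qquad\operatorname{res}P=\big(P(z_a)/q'(z_a)\big)_{a\le n}.$$
For a row vector $u$, let $\Lambda u=\operatorname{res}(ur)$. For a tuple $x=(x_0,\dots,x_d)$ of row vectors in $\mathbb C^n$, let $x(z)=\sum_tx_tz^t$ and
$$\Phi_{A,x}(z)=z^\ell\chi(z)-x(z)r(z).$$
Call $x$ a *solution* for $[A,b]$ if $\|\operatorname{res}\Phi_{A,x}\|_\infty\le e^{-n^{0.36}}$.

**Lemma 7.** *Suppose $[A,b]$ satisfies (a)–(c). Then $\Lambda$ is invertible, $\|\Lambda\|\le n^{Cn}$ and $|\det\Lambda|^2\le e^{n^2\mathcal E(\mu)+o(n^2)}$. Moreover,*
$$\|\Lambda^{-1}\operatorname{res}P\|\le C^\ell|P|_*\qquad(\deg P\le n+\ell).\tag{14}$$
*For any sequence of solutions with $\|x\|\le C^\ell$, the empirical law of the roots of $\Phi_{A,x}$ tends to $\mu$.*

**Lemma 8.** *Suppose $[A,b]$ satisfies (a)–(c). There is a sub-probability density $\varpi_A$ on $\mathbb C^{(d+1)n}$, depending measurably on $[A,b]$, with mass at least $1/2$ and the following properties.*

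*(i) If $\varpi_A(x)>0$, then $x$ is a solution and $\|x\|\le C^\ell$.*

*(ii) We have $\varpi_A\le e^{n^{1.37}}|\det\Lambda|^2$. Every marginal density on at most $\varepsilon n$ coordinates is at most $1$.*

*(iii) Let $\varpi_A(x)>0$, and let $T\subset[n]^2$ satisfy $|T|\ge2\varepsilon n^2$. Then the Jacobian matrix of $\operatorname{res}\Phi_{A,x}$ in the entries $(A_{ij})_{(i,j)\in T}$ has a minor of order $n-d$ with modulus at least $n^{-Cn}|\det\Lambda|$.*

**Lemma 9.** *Let $\varpi$ be a fixed sub-probability density on $\mathbb C^{(d+1)n}$, of mass at least $1/4$ and supported in $\|x\|\le C^\ell$. Suppose that its marginal densities on at most $\varepsilon n$ coordinates are at most $1$, and that $\int\varpi^2\le e^{n^{1.38}}$.*

*With probability $1-O(n^{-2})$, there are a point $x$ with $\varpi(x)>0$ and a mask for the last $N-n$ rows of $(pn)^{-1/2}X_N$ with the following properties. The masked rows form a matrix of norm at most $\log^4n$. For any $[A,b]$, the matrix $Y$ with these last rows and with first rows $[A,b,0]$ satisfies*
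$$\det(z-Y)=z^{N-n-\ell}\,\Phi_{A,x}(z).$$

**Fact 6** ([8, Theorem 3.1] and [2]). Let $\sqrt nA$ have iid entries $\zeta$ with $\mathrm E\zeta=\mathrm E\zeta^2=0$, $\mathrm E|\zeta|^2=1$ and all moments finite. There is $\tau>0$ such that, with probability $1-O(n^{-3})$, the spectral radius of $A$ is at most $1+\tau/2$ and the following holds. For all $|z|\le1+\tau$ and $n^{-1}\le\eta\le n^2$, the quantity $\operatorname{tr}\eta(|A-z|^2+\eta^2)^{-1}$ is within $n^{0.01}/(n\eta)$ of its analogue for $\mathbf c$. That analogue is at most $1$.

**Proof of Theorem 3.** Choose $\varepsilon<1/10$ as in Lemma 6, with $H(5\varepsilon)<H(\delta)-\mathcal E(\mu)$. Call $D$ *good* if:

- $[A,b]$ satisfies (a)–(c);
- every row and column of $D$ has $\delta n\pm n^{2/3}$ zeros;
- the $*$-moments of $A$ of order at most $1/\varepsilon_n$ are within $\varepsilon_n$ of those of $\mathbf c$.

If $\varepsilon_n\to0$ slowly enough, Fact 1 and Lemma 6 show that $D$ is good with probability $1-O(n^{-3/2})$. Set $\varpi_A=0$ when $D$ is not good, and average over the mask:
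$$\varpi=\mathrm E_D\,\varpi_A.$$
This function depends only on the first $n$ rows of the data. With probability $1-O(n^{-3/2})$ its mass is at least $1/4$. It inherits the support and marginal bounds of Lemma 8.

We now estimate $\int\varpi^2=\mathrm E_{D,D'}\int\varpi_A\varpi_{A'}$, where $D'$ is an independent copy of $D$. Let $T$ be the set of positions in $[n]^2$ retained by $D'$ and deleted by $D$.

Suppose first that $|T|<2\varepsilon n^2$. If both masks are good, they differ in at most $5\varepsilon n^2$ positions. Such pairs have total probability at most $e^{(H(5\varepsilon)-H(\delta)+o(1))n^2}$. By Lemmas 7 and 8, $\varpi_{A'}\le e^{(\mathcal E(\mu)+o(1))n^2}$. So these pairs contribute at most $1$.

Suppose now that $|T|\ge2\varepsilon n^2$. Fix $x$ and all data outside $T$, which determines $\varpi_A$. By Lemma 8,
$$\varpi_{A'}(x)\le e^{n^{1.37}}n^{Cn}\sum_{\mathfrak m}|\mathfrak m|^2\,\mathbf 1\{\|\operatorname{res}\Phi_{A',x}\|_\infty\le1\},$$
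where $\mathfrak m$ runs over the at most $n^{Cn}$ minors of order $n-d$.

Each $\mathfrak m$ is the Jacobian determinant of a polynomial map from $n-d$ entries to $n-d$ residues, with components of degree at most $n$. By Bézout's theorem, a point has at most $n^n$ nondegenerate preimages. The entries have joint density at most $(Cn)^n$. The area formula therefore bounds the expectation of each term by $n^{Cn}$.

Hence $\mathrm E\int\varpi^2\le e^{2n^{1.37}}$. By Markov's inequality, $\varpi$ satisfies all the hypotheses of Lemma 9 with probability $1-O(n^{-3/2})$.

Apply Lemma 9 to the last $N-n$ rows, which are independent of $\varpi$. It gives $x$ with $\varpi(x)>0$, and so a good $D$ with $\varpi_A(x)>0$. By Borel–Cantelli, this succeeds for all large $N$ almost surely.

The resulting masks are $\delta$-regular, and $\mu_Y\to\mu$ by Lemma 7. The matrix $Y-(A\oplus0)$ has rank $O(N^{0.99})$ and norm $O(\log^4n)$, so $Y\xrightarrow{*}\mathbf c$.

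Finally, apply this to a countable dense subset of $\{\mu\in\mathcal K:\mathcal E(\mu)<H(\delta)\}$. By a diagonal argument, the set of attainable limits is closed. Mixing with $\nu$ and using the convexity of $\mathcal E$, we see that it contains $\mathcal K_\delta$. ∎

**Proof of Lemma 5.** Let $\mu'$ be the convolution of $\mu$ with the uniform law on the disc of radius $1/n$. Cut $\mu'$ into equal masses along a $1/2$-Hölder space-filling curve. This gives $\mu'=n^{-1}\sum_a\mu_a$ with $\sum_a\operatorname{diam}(\operatorname{supp}\mu_a)^2\le C$. Sample $z_a$ from $\mu_a$ independently.

With $s=n^{-1/3}$, we have $\log|q(z)|\le\sum_a\log\max(|z-z_a|,s)$. Since $U_\mu\le U$ and the Laplacian of $U$ is bounded, the mean of this sum is at most $nU(z)+Cns^2$. The squared ranges of its terms add up to at most $Cs^{-2}$. Hoeffding's inequality and a net give the bound on $|q|$ for $|z|\le2$, with probability $1-o(1)$. The maximum principle extends it to $\mathbb C$.

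The expected number of pairs within distance $n^{-3}$ is at most $n^{-2}$, and the empirical law tends to $\mu$ in probability. Finally, $\sum_{a\ne b}\log|z_a-z_b|$ is at most $n^2\log4$ and has mean
$$n^2\Sigma(\mu')-\sum_a\Sigma(\mu_a)\ge n^2\Sigma(\mu)-Cn.$$
So some outcome has all the stated properties. ∎

**Proof of Lemma 6.** The arguments for (a) and (b) use the net method, in the spirit of [19]. The sub-Gaussian bound gives $\|[A,b]\|\le C$ with probability $1-e^{-cn}$. Put $K=2C+2$ and $\mathsf P(z)=[z-A,-b]$.

*(a).* Fix a unit $v\in\mathbb C^{n+1}$. By the Paley–Zygmund and Chernoff inequalities, with probability $1-e^{-cn}$ at least $cn$ coordinates of $[A,b]v$ have modulus at least $1/(2\sqrt n)$. A net of sparse vectors then gives $\varepsilon_0>0$ such that, with probability $1-e^{-cn}$,
$$\|P_{I^c}[A,b]v\|\ge c\|v\|\quad\text{whenever }|\operatorname{supp}v|\le2\varepsilon_0n,\ |I|\le3\varepsilon_0n.\tag{15}$$
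For $\varepsilon<\varepsilon_0$, take $v=(y,\beta)$ and $I=\operatorname{supp}y'$. Together with the norm bound, this proves (a).

Call a unit vector *incompressible* if its distance from all $2\varepsilon_0n$-sparse vectors exceeds a small constant. By (15), every other unit vector satisfies $\|\mathsf P(z)v\|\ge c$ for $|z|\le K$, even after one row is removed.

*(b).* Fix an incompressible $v\in\mathbb C^n$. With probability $1-e^{-cn}$, a given row of the mask retains a fixed fraction of $\|v\|^2$. Conditionally on such a row, $\sqrt n(Av)_i$ has a bounded planar density [5]. Tensorization gives $\mathrm P(\|(A-z)v\|\le t)\le(Ct)^{2n}$ for each fixed $t>0$.

Consider the pairs $(v,z)$ with $|z|\le K$ and $v$ incompressible and vanishing on some $\varepsilon n$ coordinates. They have a $ct$-net of size at most $2^n(C/t)^{2(1-\varepsilon)n+2}$. Taking $t$ small, we obtain with probability $1-e^{-cn}$
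$$\|(A-z)v\|+\|P_Sv\|\ge c\|v\|\qquad(z\in\mathbb C,\ v\in\mathbb C^n,\ |S|\ge\varepsilon n).\tag{16}$$

This implies (b), with $d$ depending only on the constants in (16) and the norm bound. Otherwise, an ultraproduct of counterexamples with $d\to\infty$ gives a bounded operator $A$ and a projection $P$ that satisfy (16), and for which $\bigcap_t\ker PA^t\ne0$. The restriction of $A$ to this closed invariant subspace has an approximate eigenvalue, contradicting (16).

*(c).* Fix $|z|\le K$. If $s_n(\mathsf P(z))\le t$, then some row $\mathsf P_i$ is within $\sqrt nt$ of the span of the others. Condition on the other rows. Let $Q$ have two orthonormal columns in their kernel, so that $\|\mathsf P_iQ\|\le\sqrt nt$.

We may assume that all unit vectors in this kernel are incompressible. Then $Q$ remains bounded below after any $\varepsilon_0n$ of its rows are deleted. By Cauchy–Binet, it has $cn$ disjoint pairs of rows with minors of modulus at least $c/n$. With probability $1-e^{-cn}$, row $i$ of the mask retains one such pair. In that case $\mathsf P_iQ$ has density at most $Cn^4$ on $\mathbb C^2$. Hence
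$$\mathrm P\big(s_n(\mathsf P(z))\le t\big)\le Cn^7t^4+e^{-cn}.$$
Take $t=n^{-5}$ and a $t/2$-net in $z$. This proves the singular value bound for $|z|\le K$, and it is immediate for larger $z$.

Integrating Fact 6 in $\eta$ gives, for $|z|\le1+\tau$,
$$\tfrac12\log\det(|A-z|^2+n^{-2})=nU(z)+O(n^{0.02}).$$
Fact 6 also shows that at most $Cn^{0.01}$ singular values of $A-z$ are below $1/n$.

Up to sign, the coordinates of $(r,\chi)$ are the maximal minors of $\mathsf P(z)$, and their derivatives are minors of order $n-1$ or zero. In particular $\|(r,\chi)\|=\prod_is_i(\mathsf P(z))$. Interlacing and the bound on $s_n(\mathsf P(z))$ now give all the estimates for $|z|\le1+\tau$, with $n^{0.03}$ in place of $n^{0.1}$.

The upper bounds extend to $\mathbb C$ by the maximum principle. For the lower bound, note that $n^{0.03}-\log|\chi(z)/z^n|$ is nonnegative and harmonic on $|z|>1+\tau/2$, including at infinity. Harnack's inequality bounds it by $Cn^{0.03}$ on $|z|\ge1+\tau$. ∎

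**Proof of Lemma 7.** Let $\mathsf M=\mathsf P\mathsf P^*$. The kernel of $\mathsf P$ is spanned by $(r,\chi)$, so
$$\bar\partial\big[(z-A)^*\mathsf M^{-1}\big]=\big(1-(z-A)^*\mathsf M^{-1}(z-A)\big)\mathsf M^{-1}=\frac{rr^*\mathsf M^{-1}}{\|r\|^2+|\chi|^2}.$$
Since $(z-A)^*\mathsf M^{-1}\sim1/z$ at infinity, Stokes' formula gives
$$u=\frac1\pi\int_{\mathbb C}\frac{(ur)\,r^*\mathsf M^{-1}}{\|r\|^2+|\chi|^2}\,d^2z.$$
As $\deg(ur)<n$, we have $|ur(z)|\le C|ur|_*e^{nU(z)}/(1+|z|)$ on $\mathbb C$. Property (c) therefore yields
$$\|u\|\le n^Ce^{n^{0.1}}|ur|_*.\tag{17}$$
In particular, $u\mapsto ur$ is a bijection onto the polynomials of degree less than $n$, and $\Lambda$ is invertible.

Harnack's inequality, used as above, gives $|q(z)|\ge|z|^ne^{-Cn^{0.34}}$ for $|z|\ge2$. Divide $P=q\psi+P_0$ with $\deg P_0<n$. For $|z|\le2$,
$$\psi(z)=\frac1{2\pi i}\oint_{|w|=3}\frac{P(w)\,dw}{q(w)(w-z)},\qquad\text{so}\qquad|\psi(z)|\le C^\ell|P|_*.\tag{18}$$
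Hence $|P_0|_*\le C^\ell|P|_*$. Since $\operatorname{res}P=\operatorname{res}P_0$, (17) gives (14). The bound on $\|\Lambda\|$ follows from $|q'(z_a)|\ge n^{-3n}$.

Write $r(z)=\sum_{k<n}r_kz^k$. The Vandermonde formula gives
$$|\det\Lambda|^2=|\det(r_0,\dots,r_{n-1})|^2\Big/\prod_{a\ne b}|z_a-z_b|.$$
Cauchy's estimate on the circle $|z|^2=k/n$ gives
$$\log\|r_k\|\le\tfrac{k-n}2-\tfrac k2\log\tfrac kn+n^{0.1}.$$
By Hadamard's inequality, the numerator is at most $e^{-n^2/4+o(n^2)}$. With Lemma 5, this is the stated bound on $\det\Lambda$.

Finally, let $x$ be a solution with $\|x\|\le C^\ell$, and put $\alpha=\operatorname{res}\Phi_{A,x}$. Then
$$\Phi_{A,x}/q=\psi+\sum_a\frac{\alpha_a}{z-z_a},$$
where $\psi$ is monic of degree $\ell$. By (18), $|\psi|\le C^\ell$ on $|z|\le2$. At distance at least $1/n$ from the roots of $q\psi$, we have $|\psi|\ge n^{-\ell}$, while the sum is at most $n^2e^{-n^{0.36}}=o(n^{-\ell})$.

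So $n^{-1}\log|\Phi_{A,x}|\to U_\mu$ in measure on $|z|<2$. These functions are subharmonic and uniformly bounded above, so they converge in $L^1_{\rm loc}$. Taking Laplacians proves the last assertion. ∎

**Proof of Lemma 8.** Write $x(z)=u+w(z)(z-A)$, where $w(z)=\sum_{t<d}w_tz^t$. The change of variables $(u,w)\mapsto x$ preserves volume. With $\beta(z)=w(z)b$, the identity $(z-A)r=\chi b$ gives
$$\Phi_{A,x}=(z^\ell-\beta)\chi-ur.$$

Let $W=C_1^\ell$, where the constant $C_1$ is chosen at the end. Let the $w_t$ be independent centered Gaussian vectors, with variance $W^2$ on the hyperplane $\{w:wb=0\}$ and variance $1$ on its orthogonal complement. Independently, let $\alpha$ be uniform on $\{\|\alpha\|_\infty\le e^{-n^{0.36}}\}$. Put
$$u=\Lambda^{-1}\big(\operatorname{res}((z^\ell-\beta)\chi)-\alpha\big).$$
Then $\operatorname{res}\Phi_{A,x}=\alpha$. Let $\varpi_A$ be the density of $x$, restricted to the event that:

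- $\|w_t\|\le nW$ and $|w_tb|\le n$ for all $t$;
- every $d\times d$ submatrix of $(w_{t,i})_{t<d,\,i\le n}$ has least singular value at least $Wn^{-d}$.

By (a), the rows of such a submatrix are independent with covariance at least $cW^2$. So each submatrix fails with probability $O(n^{-2d})$, and the mass of $\varpi_A$ tends to $1$.

*(i).* We have $\alpha=\operatorname{res}\sum_a\alpha_aq/(z-z_a)$, and the maximum principle gives $|q/(z-z_a)|_*\le Cne^{n^{0.34}}$. By (14), $\|u\|\le C^\ell$ with $C$ independent of $C_1$. This proves (i).

*(ii).* The first bound is the change of variables from $\alpha$ to $u$. For the second, condition on $\alpha$ and $\beta$, which fixes $u$. Let $y=(y_0,\dots,y_d)$ have at most $\varepsilon n$ nonzero coordinates. The Gaussian variable
$$\sum_tx_ty_t=uy_0+\sum_{t<d}w_t(y_{t+1}-Ay_t)$$
has variance $W^2\sum_t\operatorname{dist}(y_{t+1}-Ay_t,\mathbb Cb)^2$, which is at least $\|y\|^2$ by (a). So the marginal density is at most $1$.

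*(iii).* Differentiate in a direction $E\in\mathbb C^T$, keeping $x$ fixed. From $(z-A)\,\partial r=Er+b\,\partial\chi$ we get
$$\partial\Phi_{A,x}=(z^\ell-\beta)\,\partial\chi-u\,\partial r-w(z)Er.$$
Also, $z^tr-A^tr$ is $\chi$ times a vector polynomial of degree less than $t$. By (c) and (14),
$$\Lambda^{-1}\operatorname{res}\partial\Phi_{A,x}=-\sum_{t<d}w_tEA^t+\mathcal L_1E+\mathcal L_2E,\tag{19}$$
where $\operatorname{rank}\mathcal L_1\le d$ and $\|\mathcal L_2\|\le C^\ell$, with $C$ independent of $C_1$.

Up to sign, the transpose of the first map in (19) sends $v$ to $\big(\sum_tw_{t,i}(A^tv)_j\big)_{(i,j)\in T}$. At least $\varepsilon n$ columns contain $d$ or more positions of $T$. By the submatrix condition and (b), this transpose is bounded below by $cWn^{-d}$.

For large $C_1$, the map (19) therefore has $n-d$ singular values that are at least $1$. So the product of the largest $n-d$ singular values of the Jacobian is at least $|\det\Lambda|\,\|\Lambda\|^{-d}$. Cauchy–Binet and Lemma 7 give (iii). ∎

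**Proof of Lemma 9.** All events required below have probability $1-O(n^{-2})$. One of them is that $|\xi_{ij}|\le\log n$ for all $i,j\le N$. Entries that are not explicitly retained are deleted.

*Step 1: an amplifier.* Among the indices larger than $n+1$, choose disjoint sets $I_1,\dots,I_{\ell-2}$ of size $\lceil\sqrt n\log^2n\rceil$ and $J_0,\dots,J_d$ of size $\lceil n^{0.95}\rceil$. As entries are retained, define weights by $v_{n+1}=1$ and $v_j=\sum_iv_iY_{ij}$.

Retain all entries in $\{n+1\}\times I_1$, so that $|v_j|\ge n^{-3}$ on $I_1$. For $s\ge2$, retain $(i,j)\in I_{s-1}\times I_s$ when $\operatorname{Re}(v_i\xi_{ij})\ge|v_i|$. Given the earlier layers, each such entry is retained with probability at least $c$. By Chernoff's inequality,
$$\min_{I_s}|v|\ge\log n\cdot\min_{I_{s-1}}|v|.$$
Pick $i_t\in I_{\ell-2-t}$ for $0\le t\le d$. Then $(\log n)^{\ell/2}\le|v_{i_t}|\le(\log n)^{4\ell}$.

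Retain $(i_t,l)$ for those $l\in J_t$ with $1\le|\xi_{i_tl}|\le2$. There are at least $cn^{0.95}$ such $l$. Assign to each pair $(t,j)$, with $j\le n$, a pool of $\lceil n^{0.45}\rceil$ of them, using each $l$ at most $C\sqrt n$ times. An entry $(l,j)$ with $l\in J_t$ may be retained only if $l$ is in this pool. By the Schur test, the masked rows have norm at most $\log^4n$, whichever of these entries are retained.

The lower right block of $Y$ is nilpotent, and every path from $n+1$ to $J_t$ has length $\ell-1-t$. A Schur complement gives
$$\det(z-Y)=z^{N-n}\det\big(z-A-z^{-\ell}b\,x(z)\big)=z^{N-n-\ell}\Phi_{A,x}(z),$$
where
$$x_{t,j}=\frac{v_{i_t}}{pn}\sum_{l\in J_t:\ (l,j)\text{ retained}}\xi_{i_tl}\,\xi_{lj}.$$

Condition on the entries of the lower right block. The summands are then independent, and their densities dominate a fixed multiple of one centered Gaussian density. By auxiliary randomization, each pool contains $cn^{0.45}$ iid variables with this Gaussian law.

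So each coordinate $x_\iota$, $\iota=(t,j)$, can be made equal to $\lambda_\iota$ times any subset sum of its own $cn^{0.45}$ standard Gaussians. Here $(\log n)^{\ell/3}\le|\lambda_\iota|\le e^{n^{0.36}}$.

*Step 2: almost pairwise independent lists.* Put $\tau=n^{-10}$ and $m=\lceil n^{0.4}\rceil$. In each pool set aside $2m$ Gaussians. We claim that the subset sums of the others are $\tau/10$-dense in the disc of radius $n^{0.3}$.

Take a group of $2m_0$ Gaussians, where $m_0=\lceil100\log n\rceil$. A sum of $m_0$ of them has density at least $c/m_0$ on the disc of radius $2$. Two distinct such sums have joint density at most $1$. By the second moment method, some sum falls within $n^{-20}$ of a given point of the unit disc with probability at least $c/m_0^2$. So $\lceil\log^4n\rceil$ groups cover the unit disc to precision $2n^{-20}$, with probability $1-e^{-c\log^2n}$. Adding $\lceil n^{0.3}\rceil$ such collections proves the claim.

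Condition on these Gaussians. Tile $\mathbb C$ by squares of side $\tau$. For each tile whose center satisfies $|\zeta|\le n^{0.3}$, fix a subset sum $\zeta'$ within $\tau/10$ of $-\zeta$.

For each of the $Q=\binom{2m}m$ subsets $\omega$ of size $m$ of the reserved Gaussians, let $s_\omega$ be its sum. Put $y_\omega=s_\omega+\zeta'$, using the tile that contains $s_\omega$. If this tile has no correction $\zeta'$, discard $\omega$.

For $\omega\ne\omega'$, the covariance of $(s_\omega,s_{\omega'})$ lies between $1$ and $2m$. On $|y|\le\tau/3$, the densities of $y_\omega$ and of $(y_\omega,y_{\omega'})$ are thus Riemann sums of Gaussian densities. They equal
$$\tau^{-2}(1+O(n^{-8}))\qquad\text{and}\qquad\tau^{-4}(1+O(n^{-8})).\tag{20}$$
The lists for different coordinates are independent.

*Step 3: hitting the support.* Put $a_\iota=|\lambda_\iota\tau|^2$ and
$$Z=\Big(\prod_\iota\frac{a_\iota}Q\Big)\sum_{(\omega_\iota)}\varpi\big((\lambda_\iota y_{\iota,\omega_\iota})_\iota\big),$$
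where a term containing a discarded subset is zero. Since $C^\ell\le|\lambda_\iota|\tau/3$, formula (20) applies throughout the support of $\varpi$. So $\mathrm EZ=(1+O(n^{-7}))\int\varpi$.

Group pairs of selections by the set $I$ of coordinates on which they agree. Writing $\varpi_I$ for the marginal density, we get
$$\mathrm EZ^2\le(1+O(n^{-7}))\Big[\Big(\int\varpi\Big)^2+\sum_{I\ne\emptyset}\prod_{\iota\in I}\frac{a_\iota}Q\int\varpi_I^2\Big].$$
Here $a_\iota/Q\le e^{-n^{0.4}/2}$. If $|I|\le\varepsilon n$, then $\int\varpi_I^2\le1$. If $|I|>\varepsilon n$, then Cauchy–Schwarz gives
$$\int\varpi_I^2\le C^{\ell n}e^{n^{1.38}}\le e^{n^{0.39}|I|}.$$
So the sum over $I$ is $O(e^{-n^{0.39}})$, and $\operatorname{Var}Z=O(n^{-7})$. By Chebyshev's inequality, $Z>0$ with probability $1-O(n^{-7})$. Any selection with a positive term gives the required mask and the point $x$. ∎
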